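\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Adaptive BDDC for two-dimensional mortar discretizations with mesh-resolved coefficients: a condition number bound independent of the number of interfaces per subdomain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adaptive balancing domain decomposition by constraints (BDDC) algorithm is constructed for high-order mortar discretizations of two-dimensional scalar elliptic problems with positive definite local matrices. When the primal constraints are selected by parallel-sum eigenvalue problems with tolerance $\Theta$, the known condition number bounds are of order $C_F^2\Theta$, where $C_F$ is the largest number of interfaces of a subdomain. We keep the eigenvalue problems and the tolerance, add at most one primal unknown per interface, and shift the local matrices by terms which cancel on assembly. The condition number is then at most $(24\gamma+38)\Theta$, where $\gamma$ is a constant of spectral equivalence between the local problems and planar resistor networks. If the meshes are shape regular and the coefficients vary by a bounded factor inside each element, then $\gamma$ is independent of $C_F$, the mesh sizes, the subdomain shapes and the jumps between elements. If moreover no element is reaction dominated, it is independent of the polynomial degree. Without these assumptions, and with no additional primal unknown, the bound is $(12C_F+2)\Theta$. An example with $\Theta=C_F$ shows that the unmodified algorithm can attain the order $C_F^2\Theta$.
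\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Mortar methods \cite{BMP} couple independently meshed subdomains through Lagrange multipliers. They are convenient for locally refined partitions, in which one large subdomain may border many small ones. The resulting interface systems can be preconditioned by the balancing domain decomposition by constraints (BDDC) algorithm of Dohrmann \cite{Doh}.

For heterogeneous coefficients, Mandel and Soused\'ik \cite{MS} proposed to select the primal constraints from local eigenvalue problems with a tolerance $\Theta$. Eigenvalue problems built on parallel sums go back to Dohrmann and Pechstein and are analyzed in \cite{KRR,CW,KCW,PD,ZT}. Peng, Shu and Wang \cite{PSW} applied them to the multiplier system of high-order mortar discretizations in two dimensions. Their main result \cite[Lemma 5.1, Theorem 5.1]{PSW} is the condition number bound
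\begin{align}\label{old}
\kappa\le 2C_F^2\,\Theta ,
\end{align}
where $C_F$ is the largest number of interfaces of a subdomain. The best published bound known to us for such interface eigenvalue problems is $C_F^2\Theta$; see \cite[Theorem 3.10]{PD} and \cite[Theorem 4.3]{ZT}. The factor $C_F^2$ is not seen in the experiments of \cite{PSW}, and it is described as pessimistic in \cite[Remark 4.3]{Sou}. It cannot be removed for free by lowering the tolerance to $\Theta/C_F^2$: all the eigenvalues are at least one, so every unknown becomes primal once $C_F^2>\Theta$. Coarse spaces of GenEO type \cite{SR,Spi} have bounds involving a number of neighbours or a colouring constant. They use eigenvalue problems on whole subdomains or subdomain boundaries, so their tolerances are not directly comparable with $\Theta$.

In this paper we remove the dependence on $C_F$ while keeping the eigenvalue problems, the scaling matrices and the tolerance of \cite{PSW}. As there, the local matrices are assumed positive definite. With at most $q$ additional primal unknowns per interface, we prove
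\begin{align}\label{new}
\kappa\le\begin{cases}
(12C_F+2)\,\Theta, & q=0,\\
(24\gamma+38)\,\Theta, & q=1,\\
(24\gamma+2)\,\Theta, & q=2.
\end{cases}
\end{align}
Here $\gamma$ compares the local problems with planar resistor networks. Call the coefficients \emph{mesh-resolved} if they vary by at most a fixed factor inside each element; jumps between elements are unrestricted. Then $\gamma$ depends only on this factor, the smallest mesh angle and the polynomial degree. It does not depend on the degree either if no element is reaction dominated. For linear elements on nonobtuse meshes, with an elementwise constant reaction coefficient that is small on the mesh scale, $\gamma$ is close to one for every diffusion coefficient. We also show that some change of the algorithm is unavoidable. For every even $C_F\ge4$ and $3\le\Theta\le C_F$, there is a mortar problem for which the algorithm of \cite{PSW} with deluxe scaling has $\kappa\ge C_F\Theta^2/3000$.

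The two factors $C_F$ in \eqref{old} have different origins. One arises because the energy of a subdomain is used once for each of its interfaces. We assign each interface to one of its two subdomains, with at most three per subdomain, and move a small part of the energy from that subdomain to the other. The second factor comes from the triangle inequality for fluxes on different interfaces. After one linear constraint per interface, these fluxes have stream functions with disjoint boundary supports, and the factor becomes $2\gamma$.

The individual tools are known. Interface terms which cancel on assembly are used for advection--diffusion problems in \cite{ALNV,TL}, and orientations of planar graphs with out-degree three are studied in \cite{CE}. The ground state (Doob) transform and the duality of circular planar networks \cite{CIM,Ken} are classical. Our additional constraint is a weighted form of the zero net flux constraint of mixed methods; see \cite{Sou}. Uniformity in the degree rests on \cite{Can,BCMP}. What is new, to our knowledge, is their use to obtain \eqref{new}, and the lower bound.

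We fix some notation. For symmetric matrices, $|x|_A^2=x^TAx$, and $A\le B$ means that $B-A$ is positive semidefinite. The parallel sum \cite{AD} of symmetric positive definite (SPD) matrices is $A:B=(A^{-1}+B^{-1})^{-1}$. It satisfies
\begin{align}\label{par}
|z|_{A:B}^2=\min_{x+y=z}\bigl(|x|_A^2+|y|_B^2\bigr),\qquad A:B\le A,\qquad A:B\le B.
\end{align}

Section 2 describes the discrete problem. Section 3 introduces the networks and the dual and primal spaces, and Section 4 defines the preconditioner. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

\section{Model problem and Schur complement system}\label{sec:2}

Let $\Omega\subset\R^2$ be a bounded polygonal domain and $f\in L^2(\Omega)$. We seek $u\in H_0^1(\Omega)$ with
\begin{align*}
\int_\Omega(\rho\nabla u\cdot\nabla v+\varepsilon uv)\,dx=\int_\Omega fv\,dx,\qquad\forall v\in H_0^1(\Omega),
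\end{align*}
where $\rho\ge\rho_{\min}>0$ and $\varepsilon\ge0$ are bounded functions.

The domain is partitioned into simple polygons $\Omega_1,\dots,\Omega_N$, $N\ge2$, each with its own conforming triangulation $\mathcal T_i$. For $i\ne j$, the set $\partial\Omega_i\cap\partial\Omega_j$ is empty, a point or a closed segment. The segments are the interfaces $F_1,\dots,F_M$. Each is a union of mesh edges from either side, but the two meshes need not match. Each set $\partial\Omega_i\cap\partial\Omega$ consists of mesh edges and vertices. Whenever $i,j,k$ occur together, $F_k=\partial\Omega_i\cap\partial\Omega_j$. Put
\begin{align*}
\cM_i=\{k:F_k\subset\partial\Omega_i\},\qquad C_F=\max_i\#\cM_i .
\end{align*}

Let $X_i$ be the space of continuous piecewise polynomials of degree at most $s\ge 1$ on $\mathcal T_i$ which vanish on $\partial\Omega_i\cap\partial\Omega$. Let $M(F_k)\subset L^2(F_k)$ be the multiplier space, of dimension $n_k$. Our upper bounds do not depend on how it is chosen. Define
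\begin{align*}
a_i(u,v)=\int_{\Omega_i}(\rho\nabla u\cdot\nabla v+\varepsilon uv)\,dx,\qquad
b_i(v,\mu)=\sum_{k\in\cM_i}\sigma_{ij}\int_{F_k}v\mu_k\,ds,
\end{align*}
where $\sigma_{ij}=\operatorname{sign}(j-i)$. The mortar solution $u_i\in X_i$, $\lambda_k\in M(F_k)$ satisfies
\begin{align}\label{mortar}
a_i(u_i,v)+b_i(v,\lambda)=\int_{\Omega_i}fv\,dx\quad\forall v\in X_i,\ \forall i,\qquad
\sum_{i=1}^Nb_i(u_i,\mu)=0\quad\forall\mu .
\end{align}

We identify multipliers with their coefficient vectors and set
\begin{align*}
W_k=\R^{n_k},\qquad W^{(i)}=\bigoplus_{k\in\cM_i}W_k,\qquad\hat W=\bigoplus_{k=1}^MW_k .
\end{align*}
The local Schur complement $S^{(i)}$ is the symmetric matrix with
\begin{align}\label{Si}
|w|_{S^{(i)}}^2=\max_{v\in X_i}\bigl(2b_i(v,w)-a_i(v,v)\bigr),\qquad w\in W^{(i)} .
\end{align}
As in \cite{PSW}, \emph{we assume throughout that every $a_i$ and every $S^{(i)}$ is positive definite}. Eliminating the $u_i$ from \eqref{mortar} gives
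\begin{align}\label{schur}
\hat S\lambda=g,\qquad \hat S=\sum_{i=1}^NR_i^TS^{(i)}R_i,
\end{align}
where $R_i:\hat W\to W^{(i)}$ is the restriction.

We shall need $S^{(i)}$ in terms of boundary nodes. Place the $s+1$ Gauss--Lobatto--Legendre (GLL) points on every mesh edge of $\partial\Omega_i$. Those which do not lie on $\partial\Omega$ form the set $\cN_i$ of \emph{terminals}. The terminal values $y=v|_{\cN_i}$ of $v\in X_i$ can be prescribed freely, and they determine the trace of $v$. Define the SPD matrix $L_i$ and the load matrices $B_k^{(i)}:W_k\to\R^{\cN_i}$ by
\begin{align*}
|y|_{L_i}^2=\min\{a_i(v,v):v\in X_i,\ v|_{\cN_i}=y\},\qquad
(v|_{\cN_i})^TB_k^{(i)}z=\sigma_{ij}\int_{F_k}vz\,ds .
\end{align*}
The vector $B_k^{(i)}z$ is supported on the terminals in $F_k$, and \eqref{Si} becomes
\begin{align}\label{SL}
|w|_{S^{(i)}}^2=\Bigl|\sum_{k\in\cM_i}B_k^{(i)}w_k\Bigr|_{L_i^{-1}}^2 .
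\end{align}

\section{Some auxiliary networks and space decomposition}\label{sec:3}

We first recall the eigenvalue problems of \cite{PSW}. Let $S_k^{(i)}$ be the diagonal block of $S^{(i)}$ belonging to $F_k$, and define $\bar S_k^{(i)}$ by
\begin{align}\label{Sbar}
|z|_{\bar S_k^{(i)}}^2=\min\{|w|_{S^{(i)}}^2:w\in W^{(i)},\ w_k=z\}.
\end{align}
Let $D_k^{(i)},D_k^{(j)}$ be any scaling matrices with $D_k^{(i)}+D_k^{(j)}=I$. Examples are the multiplicity scaling $D_k^{(i)}=I/2$ and the deluxe scaling $D_k^{(i)}=(S_k^{(i)}+S_k^{(j)})^{-1}S_k^{(i)}$. Set
\begin{align*}
A_k=(D_k^{(j)})^TS_k^{(i)}D_k^{(j)}+(D_k^{(i)})^TS_k^{(j)}D_k^{(i)},\qquad Q_k=\bar S_k^{(i)}:\bar S_k^{(j)} .
\end{align*}
By \eqref{par} and \eqref{Sbar}, we have $Q_k\le A_k$ and
\begin{align}\label{Qle}
Q_k\le\bar S_k^{(i)}\le S_k^{(i)},\qquad |w_k|_{Q_k}^2\le|w|_{S^{(i)}}^2\quad\forall w\in W^{(i)} .
\end{align}
Given $\Theta\ge1$, let $U_k$ be the span of the eigenvectors of
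\begin{align}\label{eig}
A_kv=\lambda Q_kv
\end{align}
with $\lambda\le\Theta$. Then
\begin{align}\label{tol}
|z|_{A_k}^2\le\Theta|z|_{Q_k}^2,\qquad\forall z\in U_k .
\end{align}
The algorithm of \cite{PSW} uses $U_k$ as dual space, so it has $n_\Pi(\Theta)=\sum_k(n_k-\dim U_k)$ primal unknowns.

Planarity will be used twice. The first use concerns the partition.

\begin{lemma}[cf.\ \cite{CE}]\label{lem:own}
There are sets $\cO_i\subset\cM_i$ with $\#\cO_i\le3$ such that every $k$ belongs to exactly one of them. In particular, $M\le3N$.
\end{lemma}
\begin{proof}
The graph with the subdomains as vertices and the interfaces as edges is simple and planar. By Euler's formula, any $r$ of its edges have at least $r/3$ endpoints in total. Hall's theorem therefore matches the edges injectively into three copies of the vertex set, each edge being matched with a copy of one of its endpoints.
\end{proof}

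We say that $\Omega_i$ \emph{owns} $F_k$ if $k\in\cO_i$.

The second use concerns a single subdomain. A \emph{planar network} for $\Omega_i$ is an SPD matrix $K_i$, indexed by a finite set containing $\cN_i$, with the following properties. Its off-diagonal entries are nonpositive. Its graph is connected and can be drawn without crossings in a closed disc, with the terminals on the boundary circle in their cyclic order along $\partial\Omega_i$. Let $K_i^\partial$ be the Schur complement of $K_i$ onto $\cN_i$. We fix planar networks and a number $\gamma\ge1$ such that
\begin{align}\label{gamma}
L_i\le K_i^\partial\le\gamma L_i,\qquad i=1,\dots,N.
\end{align}
Any networks satisfy \eqref{gamma} with some $\gamma$ after rescaling. To obtain a uniform $\gamma$, let $h_\tau$ be the diameter of an element $\tau$, let $\rho_\tau=\operatorname{ess\,inf}_\tau\rho$, and consider the following conditions on $\tau$, with a constant $\chi\ge1$:
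\begin{align*}
\text{(H1)}\ \ \rho\le\chi\rho_\tau,\qquad
\text{(H2)}\ \ \varepsilon h_\tau^2\le\chi\rho_\tau,\qquad
\text{(H3)}\ \ \varepsilon\le\chi\operatorname{ess\,inf}_\tau\varepsilon .
\end{align*}
None of them relates different elements. Condition (H2) says that $\tau$ is not reaction dominated. Elementwise constant coefficients satisfy (H1) and (H3) with $\chi=1$.

\begin{lemma}\label{lem:net}
Let $\alpha_0$ be the smallest angle of the meshes.
\begin{itemize}
\item[(a)] If every element satisfies (H1) and (H2), there are planar networks for which $\gamma$ depends only on $\alpha_0$ and $\chi$.
\item[(b)] If every element satisfies (H1) and at least one of (H2), (H3), there are planar networks for which $\gamma$ depends only on $\alpha_0$, $\chi$ and $s$.
\item[(c)] Let $s=1$, let no angle be obtuse, and let $\varepsilon$ be elementwise constant. Then, for arbitrary $\rho$, one can take any
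$\gamma>\min\{4,\ 1+\max_\tau\varepsilon|_\tau h_\tau^2/(4\rho_\tau)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may ignore connectedness. Indeed, components without terminals can be discarded, and consecutive terminals can be joined by edges of small conductance drawn just outside the disc. This increases $\gamma$ by an arbitrarily small amount.

(a) The constants in $\simeq$ and $\lesssim$ depend only on $\alpha_0$ and $\chi$. Let $0=\xi_0<\dots<\xi_s=1$ be the GLL points. Put $\ell_a=\xi_a-\xi_{a-1}$ for $1\le a\le s$, $\ell_0=\ell_{s+1}=0$, and $m_a=(\ell_a+\ell_{a+1})/2$. A polynomial $p$ of degree at most $s$ and its piecewise linear interpolant at these points have equivalent $L^2$ norms and equivalent $H^1$ seminorms, uniformly in $s$ \cite{Can}. Hence
\begin{align}\label{gll}
\|p\|_{L^2(0,1)}^2\simeq\sum_{a=0}^sm_ap(\xi_a)^2,\qquad
\|p'\|_{L^2(0,1)}^2\simeq\sum_{a=1}^s\frac{(p(\xi_a)-p(\xi_{a-1}))^2}{\ell_a}.
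\end{align}

Let $\hat\tau$ be an equilateral triangle with unit sides, centred at the origin. We identify functions on $\tau$ with their affine pull-backs to $\hat\tau$. The cylinder $Z=\partial\hat\tau\times[0,1]$ consists of three unit squares. Let $\mathcal Q_s$ be the space of continuous functions on $Z$ which have degree at most $s$ in each variable on each square. A function $V\in\mathcal Q_s$ is given by its values $V_{a,b}$ on the tensor GLL grids. Summing over the three squares, define
\begin{align*}
e_0(V)&=\sum_{\rm squares}\sum_{a,b=0}^sm_am_bV_{a,b}^2,\\
e_1(V)&=\sum_{\rm squares}\sum_{a=1}^s\sum_{b=0}^s\frac{m_b}{\ell_a}\bigl[(V_{a,b}-V_{a-1,b})^2+(V_{b,a}-V_{b,a-1})^2\bigr].
\end{align*}
Let $\epsilon_\tau=\int_\tau\varepsilon\,dx$. Applying \eqref{gll} in each variable gives
\begin{align}\label{ktau}
k_\tau(V):=\rho_\tau e_1(V)+\epsilon_\tau e_0(V)\simeq\rho_\tau|V|_{H^1(Z)}^2+\epsilon_\tau\|V\|_{L^2(Z)}^2 .
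\end{align}
The map $\Lambda(x,t)=(1-t/2)x$ is bi-Lipschitz from $Z$ onto a collar of $\partial\hat\tau$. It draws the grid inside $\tau$, with the ring $t=0$ at the GLL points of $\partial\tau$. Assemble the forms $k_\tau$ over $\mathcal T_i$ and set the values on $\partial\Omega$ to zero. The resulting matrix $K_i$ has nonpositive off-diagonal entries, and its graph is drawn without crossings in $\bar\Omega_i$, which is a topological disc.

Let $g$ be continuous on $\partial\hat\tau$ and of degree at most $s$ on each side. Let $\bar g$ be its mean, and let $a_\tau$ be the contribution of $\tau$ to $a_i$. We claim that
\begin{align}\label{elem}
\min_{U\in\mathcal P_s,\ U|_{\partial\hat\tau}=g}a_\tau(U,U)\ \simeq\ \min_{V\in\mathcal Q_s,\ V|_{t=0}=g}k_\tau(V),
\end{align}
where $\mathcal P_s$ denotes the polynomials of total degree at most $s$. By (H2) and the Poincar\'e inequality, all such $U$ and $V$ satisfy
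\begin{align*}
\int_\tau\varepsilon(U-\bar g)^2dx\lesssim\rho_\tau|U|_{H^1(\hat\tau)}^2,\qquad
\epsilon_\tau\|V-\bar g\|_{L^2(Z)}^2\lesssim\rho_\tau|V|_{H^1(Z)}^2 .
\end{align*}
With (H1), \eqref{ktau} and the triangle inequality, this gives
\begin{align*}
a_\tau(U,U)\simeq\rho_\tau|U|_{H^1(\hat\tau)}^2+\epsilon_\tau\bar g^2,\qquad
k_\tau(V)\simeq\rho_\tau|V|_{H^1(Z)}^2+\epsilon_\tau\bar g^2 .
\end{align*}
By the trace theorem, both $H^1$ seminorms are bounded below by a multiple of $|g|_{H^{1/2}(\partial\hat\tau)}$. Conversely, the extension theorem of \cite{BCMP} states that every such boundary function has an extension in $\mathcal P_s$ whose $H^1$ norm is bounded by a multiple of its $H^{1/2}$ norm, uniformly in $s$. Applying it to $g-\bar g$, we obtain an extension $U_g\in\mathcal P_s$ of $g$ with
\begin{align*}
\|U_g-\bar g\|_{H^1(\hat\tau)}\lesssim|g|_{H^{1/2}(\partial\hat\tau)} .
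\end{align*}
Since $\Lambda$ is bilinear on each square, $V_g=U_g\circ\Lambda$ lies in $\mathcal Q_s$, and it satisfies the same estimate on $Z$. Thus both sides of \eqref{elem} are equivalent to $\rho_\tau|g|_{H^{1/2}(\partial\hat\tau)}^2+\epsilon_\tau\bar g^2$, which proves the claim.

Sum \eqref{elem} over $\mathcal T_i$. A vector of zero $K_i$-energy vanishes on all mesh edges, because $a_i$ is definite. It then vanishes everywhere, because $e_1(V)=0$ forces $V$ to be constant. So $K_i$ is SPD. Minimizing the sum over the values on the mesh edges, with prescribed terminal values, gives $L_i\simeq K_i^\partial$. Rescaling $K_i$ yields \eqref{gamma}.

(b) We use the same network and let the constants depend on $s$. It suffices to prove \eqref{elem} under (H1) and (H3). In that case
\begin{align*}
a_\tau(U,U)\simeq\rho_\tau|U|_{H^1(\hat\tau)}^2+\epsilon_\tau\|U\|_{L^2(\hat\tau)}^2 .
\end{align*}
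As the spaces are finite-dimensional, $\|g\|_{L^2}\lesssim\|U\|_{L^2}$ and $\|g\|_{L^2}\lesssim\|V\|_{L^2}$ for all extensions, while $\|U_g\|_{L^2}+\|V_g\|_{L^2}\lesssim\|g\|_{H^{1/2}}\lesssim\|g\|_{L^2}$. Hence both sides of \eqref{elem} are equivalent to $\rho_\tau|g|_{H^{1/2}}^2+\epsilon_\tau\|g\|_{L^2}^2$.

(c) Let $K_i$ be the matrix of $a_i$ with the mass term lumped. Its graph consists of mesh edges, and its off-diagonal entries are nonpositive because no angle is obtuse. The lumped element mass matrix lies between the exact one and four times the exact one. Moreover, lumping increases the element energy by
\begin{align*}
\frac{\varepsilon|\tau|}{12}\sum_{\text{edges }xy\text{ of }\tau}(v(x)-v(y))^2\le\frac{\varepsilon h_\tau^2}{4\rho_\tau}\int_\tau\rho|\nabla v|^2dx .
\end{align*}
These inequalities pass to the Schur complements.
\end{proof}

Choose a terminal $x_0\in\cN_i$, with unit vector $e_{x_0}$, and solve
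\begin{align}\label{phi}
K_i\phi_i=e_{x_0}.
\end{align}
An irreducible SPD matrix with nonpositive off-diagonal entries has an entrywise positive inverse, so $\phi_i>0$. Vectors on $\cN_i$ are extended by zero to the other vertices. We call $z\in W_k$ \emph{balanced for $\Omega_i$} if
\begin{align*}
\phi_i^TB_k^{(i)}z=0 .
\end{align*}
This is a single linear condition. The next lemma shows that balanced multipliers on different interfaces are almost orthogonal, however many interfaces there are.

\begin{lemma}\label{lem:orth}
If every component $z_k$ of $z\in W^{(i)}$ is balanced for $\Omega_i$, then
\begin{align*}
|z|_{S^{(i)}}^2\le2\gamma\sum_{k\in\cM_i}|z_k|_{S_k^{(i)}}^2 .
\end{align*}
\end{lemma}

\begin{proof}
Write $K=K_i$, $\phi=\phi_i$ and $f^k=B_k^{(i)}z_k$. Let $x_1,\dots,x_p$ be the terminals in cyclic order, with indices modulo $p$. If $p=1$, all $f^k$ vanish, so we assume $p\ge2$.

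\emph{Step 1: reduction to a flow problem.} Give each edge $e=xy$ of the graph the conductance $c_e=-K_{xy}\phi_x\phi_y>0$. For $v_x=\phi_x\zeta_x$, expanding the squares gives
\begin{align*}
v^TKv=\sum_{e=xy}c_e(\zeta_x-\zeta_y)^2+\sum_x(K\phi)_x\phi_x\zeta_x^2 .
\end{align*}
By \eqref{phi}, the last sum involves only one vertex. Let $f\in\R^{\cN_i}$ satisfy $\phi^Tf=0$. Adding a constant to $\zeta$ changes neither $f^Tv$ nor the first sum, and a suitable constant makes the last sum vanish. Therefore
\begin{align}\label{thomson}
f^TK^{-1}f=\max_\zeta\Bigl(2\sum_x\phi_xf_x\zeta_x-\sum_{e=xy}c_e(\zeta_x-\zeta_y)^2\Bigr)=\min_J\sum_e\frac{J_e^2}{c_e}.
\end{align}
The minimum is over all edge flows $J$ with net outflow $\phi_xf_x$ at each vertex $x$. The second equality is Thomson's principle \cite{DS}.

\emph{Step 2: stream functions.} Add a vertex outside the disc and join it to $x_1,\dots,x_p$ by noncrossing spokes. Let $\Sigma_l$ be the face between the spokes to $x_l$ and $x_{l+1}$. These $p$ faces are distinct, because the original graph is connected. Sending $\phi_{x_l}f_{x_l}$ along the spoke into $x_l$ turns the flows in \eqref{thomson} into circulations on a connected plane graph. The circulations on such a graph are exactly the flows
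\begin{align*}
J_e=\psi(e^+)-\psi(e^-),
\end{align*}
where $\psi$ is a function on the faces, unique up to a constant, and $e^\pm$ are the faces on the two sides of the directed edge $e$. We fix the sign convention so that the spoke into $x_l$ carries $\psi(\Sigma_l)-\psi(\Sigma_{l-1})$. Thus, whenever $\Psi\in\R^p$ satisfies
\begin{align}\label{Psi}
\Psi_l-\Psi_{l-1}=\phi_{x_l}f_{x_l},\qquad l=1,\dots,p,
\end{align}
we have
\begin{align*}
f^TK^{-1}f=\min\Bigl\{\sum_ec_e^{-1}\bigl(\psi(e^+)-\psi(e^-)\bigr)^2:\ \psi(\Sigma_l)=\Psi_l\ \forall l\Bigr\},
\end{align*}
where the sum does not include the spokes. Eliminate the free values of $\psi$ one at a time, using
\begin{align*}
\min_t\sum_ad_a(t-t_a)^2=\sum_{a<b}\frac{d_ad_b}{\sum_cd_c}(t_a-t_b)^2\qquad(d_a>0).
\end{align*}
This produces numbers $\omega_{lr}\ge0$, independent of $f$ and $\Psi$, such that
\begin{align}\label{kron}
f^TK^{-1}f=\sum_{l<r}\omega_{lr}(\Psi_l-\Psi_r)^2 .
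\end{align}

\emph{Step 3: disjoint supports.} The terminals in $F_k$ are consecutive, say $x_a,\dots,x_b$ in their order along $F_k$. Put
\begin{align*}
\Psi_l^k=\sum_{r=a}^l\phi_{x_r}f^k_{x_r}\quad(a\le l<b),\qquad\Psi_l^k=0\quad\text{otherwise}.
\end{align*}
Since $\phi^Tf^k=0$, the pair $f^k,\Psi^k$ satisfies \eqref{Psi}. If $\Psi_l^k\ne0$, then the boundary arc from $x_l$ to $x_{l+1}$ lies in $F_k$. For a given $l$ this holds for at most one $k$. So, for given $l$ and $r$, at most two of the numbers $\Psi_l^k-\Psi_r^k$ are nonzero, and
\begin{align*}
\Bigl(\sum_k(\Psi_l^k-\Psi_r^k)\Bigr)^2\le2\sum_k(\Psi_l^k-\Psi_r^k)^2 .
\end{align*}
By \eqref{kron}, $|\sum_kf^k|_{K^{-1}}^2\le2\sum_k|f^k|_{K^{-1}}^2$.

The terminal block of $K^{-1}$ is $(K_i^\partial)^{-1}$, and \eqref{gamma} gives $(K_i^\partial)^{-1}\le L_i^{-1}\le\gamma(K_i^\partial)^{-1}$. With \eqref{SL} we conclude that
\begin{align*}
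|z|_{S^{(i)}}^2\le2\gamma\sum_k|f^k|_{K^{-1}}^2\le2\gamma\sum_k|f^k|_{L_i^{-1}}^2=2\gamma\sum_k|z_k|_{S_k^{(i)}}^2 .
\end{align*}
\end{proof}

We can now decompose the interface spaces. For $q\in\{0,1,2\}$ let
\begin{align*}
\cC_i=\emptyset\ \ (q=0),\qquad\cC_i=\cM_i\setminus\cO_i\ \ (q=1),\qquad\cC_i=\cM_i\ \ (q=2).
\end{align*}
The dual space $W_{k,\Delta}$ consists of all $z\in U_k$ such that
\begin{align}\label{dual}
\begin{aligned}
&D_k^{(j)}z\text{ is balanced for }\Omega_i&&\text{if }k\in\cC_i,\\
&D_k^{(i)}z\text{ is balanced for }\Omega_j&&\text{if }k\in\cC_j .
\end{aligned}
\end{align}
Choose any complement $W_{k,\Pi}$ of $W_{k,\Delta}$ in $W_k$, and let $W_\Pi=\bigoplus_kW_{k,\Pi}$ be the primal space. Each $k$ lies in exactly $q$ of the sets $\cC_i,\cC_j$. Hence
\begin{align}\label{count}
\dim W_\Pi\le n_\Pi(\Theta)+qM\le n_\Pi(\Theta)+3qN .
\end{align}

\section{Adaptive BDDC preconditioner}\label{sec:4}

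For $\theta\in\{0,1/6\}$, define the shifted local matrices $S_\theta^{(i)}$ by
\begin{align}\label{shift}
|w|_{S_\theta^{(i)}}^2=|w|_{S^{(i)}}^2-\theta\sum_{k\in\cO_i}|w_k|_{Q_k}^2+\theta\sum_{k\in\cM_i\setminus\cO_i}|w_k|_{Q_k}^2 .
\end{align}

\begin{lemma}\label{lem:shift}
The matrices $S_\theta^{(i)}$ are SPD, and $\sum_iR_i^TS_\theta^{(i)}R_i=\hat S$. For $\theta=1/6$,
\begin{align}\label{six}
\sum_{k\in\cM_i}|w_k|_{Q_k}^2\le6\,|w|_{S_\theta^{(i)}}^2,\qquad\forall w\in W^{(i)} .
\end{align}
\end{lemma}
\begin{proof}
Each block $\theta Q_k$ is subtracted by the owner of $F_k$ and added by its neighbour, so the assembled matrix is unchanged. By \eqref{Qle} and $\#\cO_i\le3$, we have $|w|_{S^{(i)}}^2\ge\frac13\sum_{k\in\cO_i}|w_k|_{Q_k}^2$. Inserting this in \eqref{shift} with $\theta=1/6$ gives \eqref{six}, and hence positive definiteness.
\end{proof}

The partially assembled space is
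\begin{align*}
\tilde W=\Bigl\{w=(w^{(i)})\in\prod_{i=1}^NW^{(i)}:\ w_k^{(i)}-w_k^{(j)}\in W_{k,\Delta}\ \ \forall k\Bigr\}.
\end{align*}
Its elements have one primal component and two independent dual components on each interface. Define the SPD operator $\tilde S$ on $\tilde W$, the injection $I_\Gamma:\hat W\to\tilde W$ and the averaging operator $E_D:\tilde W\to\hat W$ by
\begin{gather*}
|w|_{\tilde S}^2=\sum_{i=1}^N|w^{(i)}|_{S_\theta^{(i)}}^2,\qquad I_\Gamma u=(R_iu)_{i=1}^N,\\
(E_Dw)_k=D_k^{(i)}w_k^{(i)}+D_k^{(j)}w_k^{(j)} .
\end{gather*}
By $D_k^{(i)}+D_k^{(j)}=I$ and Lemma \ref{lem:shift},
\begin{align}\label{pu}
E_DI_\Gamma=I,\qquad I_\Gamma^T\tilde SI_\Gamma=\hat S .
\end{align}

\begin{algorithm}[shifted adaptive BDDC preconditioner]\label{alg}
Let $\Theta\ge1$, $q\in\{0,1,2\}$ and $\theta\in\{0,1/6\}$ be given.
\begin{description}
\item[Step 1.] Form the scaling matrices and solve \eqref{eig} on each interface, using the unshifted matrices.
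\item[Step 2.] Choose the owners. If $q\ge1$, solve \eqref{phi} in each subdomain. Form the dual spaces \eqref{dual}.
\item[Step 3.] Shift the local matrices by \eqref{shift} and assemble them in the primal unknowns to obtain $\tilde S$.
\item[Step 4.] For a residual $r\in\hat W$, return $M_{BDDC}^{-1}r=E_D\tilde S^{-1}E_D^Tr$.
\end{description}
\end{algorithm}

For $q=\theta=0$ this is the preconditioner of \cite[Theorem 4.1]{PSW}, with the usual transformed scaling matrices, written in the original basis. In all cases the dual block of $\tilde S$ is block diagonal over the subdomains. Step 4 is therefore carried out as usual, by local solves and one coarse solve on $W_\Pi$. The shifts reuse the matrices $Q_k$ of Step 1, and the only new linear systems are the sparse local systems \eqref{phi}.

The preconditioned operator for \eqref{schur} is $\hat G=E_D\tilde S^{-1}E_D^T\hat S$.

\section{Analysis of the condition number}\label{sec:5}

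We begin with the standard reduction to the jump operator $P_D=I-I_\Gamma E_D$; see \cite{PD}. We include the argument, since Section 6 needs it as an identity.

Equip $\hat W$ and $\tilde W$ with the inner products of $\hat S$ and $\tilde S$. By \eqref{pu}, $I_\Gamma$ is an isometry. The adjoint of $E_D$ is $E_D^*=\tilde S^{-1}E_D^T\hat S$, so $\hat G=E_DE_D^*$. From $I_\Gamma^*E_D^*=I$ we get $|E_D^*u|_{\tilde S}\ge|u|_{\hat S}$, that is,
\begin{align}\label{min}
\lambda_{\min}(\hat G)\ge1 .
\end{align}
Moreover, $\lambda_{\max}(\hat G)=\|E_D\|^2=\|I_\Gamma E_D\|^2$. A bounded projection $P\ne0,I$ in a Hilbert space satisfies $\|P\|=\|I-P\|$; see \cite{Szy}. Applying this to $I_\Gamma E_D$ gives
\begin{align}\label{max}
\lambda_{\max}(\hat G)=\max\Bigl\{1,\ \max_{0\ne w\in\tilde W}\frac{|P_Dw|_{\tilde S}^2}{|w|_{\tilde S}^2}\Bigr\}.
\end{align}
The components of $P_Dw$ are
\begin{align}\label{PD}
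(P_Dw)_k^{(i)}=D_k^{(j)}\bigl(w_k^{(i)}-w_k^{(j)}\bigr).
\end{align}

To estimate \eqref{max}, put
\begin{align*}
\beta_0=C_F,\qquad\beta_1=\min\{C_F,2\gamma+3\},\qquad\beta_2=\min\{C_F,2\gamma\},
\end{align*}
and let $[w]_k=w_k^{(i)}-w_k^{(j)}$, where $i<j$.

\begin{lemma}\label{lem:PD}
Every $w\in\tilde W$ satisfies
\begin{align}\label{est1}
|P_Dw|_{\tilde S}^2\le(\beta_q+\theta)\sum_{k=1}^M|[w]_k|_{A_k}^2
\end{align}
and
\begin{align}\label{est2}
\sum_{k=1}^M|[w]_k|_{Q_k}^2\le\begin{cases}12\,|w|_{\tilde S}^2,&\theta=1/6,\\ C_F\,|w|_{\tilde S}^2,&\theta=0.\end{cases}
\end{align}
\end{lemma}

\begin{proof}
Fix $i$ and let $z=(P_Dw)^{(i)}$. We first show that
\begin{align}\label{beta}
|z|_{S^{(i)}}^2\le\beta_q\sum_{k\in\cM_i}|z_k|_{S_k^{(i)}}^2 .
\end{align}
The triangle and Cauchy--Schwarz inequalities give this with the constant $C_F$. By \eqref{PD} and \eqref{dual}, $z_k$ is balanced for $\Omega_i$ whenever $k\in\cC_i$. For $q=2$, Lemma \ref{lem:orth} therefore gives the constant $2\gamma$. For $q=1$, we apply that lemma to the part of $z$ supported on $\cC_i$. At most three components remain, so
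\begin{align*}
|z|_{S^{(i)}}&\le\sqrt{2\gamma}\Bigl(\sum_{k\in\cC_i}|z_k|_{S_k^{(i)}}^2\Bigr)^{1/2}+\sum_{k\in\cO_i}|z_k|_{S_k^{(i)}}\\
&\le\sqrt{2\gamma+3}\Bigl(\sum_{k\in\cM_i}|z_k|_{S_k^{(i)}}^2\Bigr)^{1/2}.
\end{align*}
This proves \eqref{beta}. Next, \eqref{shift} and $Q_k\le S_k^{(i)}$ give
\begin{align*}
|z|_{S_\theta^{(i)}}^2\le(\beta_q+\theta)\sum_{k\in\cM_i}|z_k|_{S_k^{(i)}}^2 .
\end{align*}
Sum over $i$. By \eqref{PD}, the two terms belonging to $F_k$ add up to $|[w]_k|_{A_k}^2$. This proves \eqref{est1}.

For $\theta=1/6$, the estimate \eqref{six} yields
\begin{align*}
\sum_{k=1}^M|[w]_k|_{Q_k}^2\le2\sum_{i=1}^N\sum_{k\in\cM_i}|w_k^{(i)}|_{Q_k}^2\le12\,|w|_{\tilde S}^2 .
\end{align*}
For $\theta=0$, \eqref{par} and \eqref{Sbar} give $|[w]_k|_{Q_k}^2\le|w^{(i)}|_{S^{(i)}}^2+|w^{(j)}|_{S^{(j)}}^2$. Each subdomain occurs at most $C_F$ times in the sum over $k$, and \eqref{est2} follows.
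\end{proof}

Since $[w]_k\in W_{k,\Delta}\subset U_k$, the inequality \eqref{tol} connects \eqref{est1} with \eqref{est2}. Together with \eqref{min}, \eqref{max}, \eqref{count} and Lemma \ref{lem:net}, this proves our main result.

\begin{theorem}\label{thm:main}
In the setting of Section 2, let $\Theta\ge1$, let the scaling matrices satisfy $D_k^{(i)}+D_k^{(j)}=I$, and let the networks satisfy \eqref{gamma}. Then Algorithm \ref{alg} has at most $n_\Pi(\Theta)+qM$ primal unknowns, and
\begin{align*}
\kappa(\hat G)\le\begin{cases}(12\beta_q+2)\,\Theta,&\theta=1/6,\\ C_F\,\beta_q\,\Theta,&\theta=0.\end{cases}
\end{align*}
In particular, \eqref{new} holds for $\theta=1/6$.

Suppose that every element satisfies (H1) and at least one of (H2), (H3). Then, with the networks of Lemma \ref{lem:net}, $\theta=1/6$ and $q\ge1$,
\begin{align*}
\kappa(\hat G)\le C\,\Theta,
\end{align*}
where $C$ depends only on $\alpha_0$, $\chi$ and $s$. If every element satisfies (H1) and (H2), then $C$ depends only on $\alpha_0$ and $\chi$.
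\end{theorem}

\begin{remark}
The case $q=\theta=0$ is the known bound $C_F^2\Theta$. With the better choice of $\theta$, the bound of Theorem \ref{thm:main} never exceeds it. It is strictly smaller for every $q$ if $C_F\ge13$, and for $q=2$ if $C_F>2\gamma$. On a partition into equal squares with $C_F=4$, for instance, $q=2$ and $\theta=0$ give $8\gamma\Theta$, with $\gamma$ close to one in Lemma \ref{lem:net}(c) on fine meshes. There \eqref{old} gives $32\Theta$.
\end{remark}

\section{Examples and lower bounds}\label{sec:6}

We give two analytical examples. Both use $s=1$, $\varepsilon=0$, elementwise constant $\rho$ and the standard multiplier spaces. These consist of the continuous piecewise linear functions on the coarser interface mesh which are constant on its two end intervals. The first example shows that the linear growth in $\Theta$ in Theorem \ref{thm:main} cannot be improved.

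\begin{example}
Take two adjacent unit squares with mirror image meshes and $n_1\ge3$. Let $\rho=1$ in $\Omega_1$ and $\rho=1/t$ in $\Omega_2$, where $(1+t)^2=4t\Theta$. Use multiplicity scaling and $q\ge1$.
\end{example}

Here $S^{(2)}=tS^{(1)}$ and $A_1=\Theta Q_1$, so $U_1=W_1$. Nonzero constants are not balanced, whence $0<\dim W_{1,\Delta}<n_1$. The shifted matrices are $t_1S^{(1)}$ and $t_2S^{(1)}$, with $t_1+t_2=1+t$ and $t_1t_2\le(1+\theta)t$. By \eqref{max} and \eqref{par},
\begin{align*}
\lambda_{\max}(\hat G)=\frac{(t_1+t_2)^2}{4t_1t_2}\ge\frac{\Theta}{1+\theta}.
\end{align*}
Since $\dim\ker E_D=\dim W_{1,\Delta}<n_1$, some $I_\Gamma u\ne0$ is $\tilde S$-orthogonal to $\ker E_D$. Then $I_\Gamma u=E_D^*v$ for some $v$. Applying $I_\Gamma^*$ gives $v=u$, so $\hat Gu=u$. Thus $\kappa(\hat G)\ge6\Theta/7$.

The second example concerns the unmodified algorithm.

\begin{example}\label{ex:comb}
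Let $m\ge4$ be even, $3\le\Theta\le m$ and $\delta=\Theta^{-2}$. The domain is the comb formed by
\begin{align*}
\Omega_0=(0,4m+6)\times(-3,0),\qquad\Omega_k=(4k,4k+3)\times(0,3),\quad k=1,\dots,m .
\end{align*}
Divide $\Omega_0$ into unit squares and each other subdomain into four equal squares. Cut every square by both diagonals. Use deluxe scaling and $q=\theta=0$.
\end{example}

Here $C_F=m$, and the multipliers on $F_k=[4k,4k+3]\times\{0\}$ are the constants. The multiplier $w_k$ puts the load $w_k$ on each of the nodes $(4k+1,0)$ and $(4k+2,0)$ of $\Omega_0$.

We first choose $\rho$ in $\Omega_0$. Let $y_k=(4k+1,-1)$, and let $\eta_1,\eta_2>0$. Consider the tree in the unit grid formed by the following paths. The resistance of a path is divided equally among its edges.
\begin{center}
\begin{tabular}{|l|l|c|}\hline
path & range & resistance\\\hline
$(4k+1,0)\to y_k$ & $1\le k\le m$ & $\delta/2$\\
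$(4k+2,0)\to(4k+2,-1)\to y_{k+1}$ & $1\le k\le m$ & $\delta/2$\\
$y_k\to(4k+1,-2)$ & $1\le k\le m+1$ & $1$\\
$(4m+5,-2)\to(5,-2)$ & & $\eta_1$\\
$(5,-2)\to(0,-2)$ & & $1/4$\\\hline
\end{tabular}
\end{center}
The only vertex of the tree on $\partial\Omega$ is $(0,-2)$. Assign to each vertical edge the square on its right, and to each horizontal edge the square below it. These squares are distinct, because no vertex has both an edge going down and an edge going right. In the square assigned to an edge $e$ of resistance $r_e$, put $\rho=4/r_e$ on the triangle with hypotenuse $e$. Put $\rho=\eta_2$ on all remaining triangles of $\Omega_0$.

If $e=xx'$ and $c$ is the centre of its square, the energy of that triangle is
\begin{align*}
\frac2{r_e}\bigl[(v(c)-v(x))^2+(v(c)-v(x'))^2\bigr].
\end{align*}
Its minimum over $v(c)$ is $(v(x)-v(x'))^2/r_e$. Hence, as $\eta_2\downarrow0$, the maximum in \eqref{Si} increases to $\sum_er_eJ_e^2$, where $J$ is the unique flow in the tree which carries the loads to $(0,-2)$. Letting $\eta_1\downarrow0$ afterwards, $S^{(0)}$ converges to the SPD matrix $S$ with
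\begin{align}\label{limit}
|w|_S^2=\delta\sum_{k=1}^mw_k^2+\sum_{k=0}^m(w_k+w_{k+1})^2+\Bigl(\sum_{k=1}^mw_k\Bigr)^2,
\end{align}
where $w_0=w_{m+1}=0$. Its diagonal entries equal $d=3+\delta\le28/9$, and $S_{12}=2$.

For $k\ge1$, $S^{(k)}$ is a positive number $t_k$. We choose a constant $\rho$ in $\Omega_k$ so that $t_k=d$ for odd $k$ and $t_k=d/3$ for even $k$.

\begin{theorem}\label{thm:low}
For suitable $\eta_1,\eta_2>0$, the algorithm of \cite{PSW} applied to Example \ref{ex:comb} selects no primal unknown, and
\begin{align*}
\kappa(\hat G)\ge\frac{C_F\Theta^2}{3000}.
\end{align*}
In particular, $\kappa(\hat G)\ge C_F^2\Theta/3000$ when $\Theta=C_F$.
\end{theorem}

\begin{proof}
We first compute with $S$ in place of $S^{(0)}$. Then $(D_k^{(0)},D_k^{(k)},A_k)$ equals $(\frac12,\frac12,\frac d2)$ for odd $k$ and $(\frac34,\frac14,\frac d4)$ for even $k$. For all $w$ and $k$,
\begin{align*}
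2w_k^2\le\sum_{l=0}^m|w_{l+1}^2-w_l^2|\le2\Bigl(\sum_{l=0}^m(w_l+w_{l+1})^2\Bigr)^{1/2}\Bigl(\sum_{l=1}^mw_l^2\Bigr)^{1/2}\le\Theta|w|_S^2 .
\end{align*}
So $\bar S_k^{(0)}\ge2/\Theta$, and the only eigenvalue of \eqref{eig} satisfies
\begin{align*}
A_k\Bigl(\frac1{\bar S_k^{(0)}}+\frac1{t_k}\Bigr)\le\max\Bigl\{\frac{7\Theta}9+\frac12,\ \frac{7\Theta}{18}+\frac34\Bigr\}<\Theta .
\end{align*}
Thus there is no primal unknown.

Let $w\in\tilde W$ have the components $w_k^{(0)}=(-1)^k\min\{k,m+1-k\}$ and vanish in the other subdomains. The entries with even $k$ add up to $m(m+2)/8$, and those with odd $k$ to the negative of this number. By \eqref{limit}, \eqref{PD} and $\Theta\le m$,
\begin{align*}
|w|_{\tilde S}^2\le\frac{\delta m^3}4+m\le\frac{5m^3}{4\Theta^2},\qquad
|P_Dw|_{\tilde S}^2\ge\Bigl(\sum_kD_k^{(k)}w_k^{(0)}\Bigr)^2\ge\frac{m^4}{1024}.
\end{align*}
Hence \eqref{max} gives $\lambda_{\max}(\hat G)\ge m\Theta^2/1280$.

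To bound the smallest eigenvalue, take $r=(2,\frac43,0,\dots,0)^T$. Then $(D_k^{(0)}r_k)_k=e_1+e_2$. By \eqref{limit}, $(w_1+w_2)^2\le|w|_S^2$ for all $w\in\R^m$, so $|e_1+e_2|_{S^{-1}}^2\le1$. Consequently
\begin{align*}
r^TM_{BDDC}^{-1}r\le1+\frac1d+\frac1{3d}\le\frac{13}9,\qquad
r^T\hat Sr=8d+\frac{64d}{27}+\frac{32}3\le43 .
\end{align*}
Since $(r^Tr)^2\ge33$, the Cauchy--Schwarz inequality yields
\begin{align*}
\lambda_{\min}(\hat G)\le\frac{r^TM_{BDDC}^{-1}r}{r^T\hat S^{-1}r}\le\frac{(r^TM_{BDDC}^{-1}r)(r^T\hat Sr)}{(r^Tr)^2}<2 .
\end{align*}

Therefore $\kappa(\hat G)>m\Theta^2/2560$ in the limit. The deluxe weights and the eigenvalues of \eqref{eig} depend continuously on $S^{(0)}$. So does the spectrum of $\hat G$, as long as no primal unknown is selected. The strict inequalities above thus persist when $S^{(0)}$ is close enough to $S$.
\end{proof}

\begin{remark}
For $\Theta=m$, the shift alone ($q=0$, $\theta=1/6$) lowers the condition number in this example from order $m^3$ to at most $(12m+2)m$, still without a primal unknown. It does not, however, bound $\lambda_{\max}$ independently of $m$ for fixed $\Theta$. Let $\Omega_k$ own $F_k$, and let $w_k^{(0)}=(-1)^k$, with $w$ vanishing in the other subdomains. In the limit \eqref{limit}, $Q_k\le d$ gives $|w|_{\tilde S}^2\le m\delta+2+md/6<2m$, while $|P_Dw|_{\tilde S}^2\ge m^2/64$. Hence $\lambda_{\max}(\hat G)>m/128$.
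\end{remark}

\section{Conclusions}

For two-dimensional mortar discretizations, the factor $C_F^2$ in the adaptive BDDC estimate is attained, up to a constant, in an example with $\Theta=C_F$. A better analysis of the same algorithm therefore cannot remove it. A shift of the local matrices reduces it to $12C_F+2$ with the same primal space. One more constraint per interface removes the dependence on $C_F$, provided the meshes are shape regular and resolve the coefficients. The bound is then also uniform in the polynomial degree if no element is reaction dominated. Both steps use planarity, and we make no claim for three dimensions. The results are theoretical; the practical performance of the modified algorithm has not been tested.

\end{document}
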